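# THE LIMITS OF HÖLDER STABILITY WITH RESPECT TO THE LAYER THICKNESS IN FRICTIONLESS CONTACT

Claude

*Autonomous unpublished manuscript*

We consider an elastic body in frictionless contact with a rigid base covered by a rigid-plastic layer of thickness $g$. Sofonea proved that the displacement is continuous in $g>0$, for any measurable partition of the boundary and any bounded, uniformly elliptic elasticity tensor. We ask which Hölder estimates hold uniformly for $g\in(0,1]$ in this generality. If the tensor has ellipticity ratio $\Lambda>1$, an exponent of order $\Lambda^{-1/2}$ is always valid. For three-dimensional bodies with a flat piece of boundary, we construct partitions and tensors for which every exponent above $2\sqrt\Lambda/(1+\sqrt\Lambda)^2$ fails. For energies that control the full gradient pointwise, this number is exactly the optimal exponent on such bodies. For every homogeneous isotropic material with nonzero Poisson ratio, the construction gives a partition for which the exponent $1/2$ fails and the total contact force at $g=0$ is infinite. The partitions have countably many components, while the body and the loads may be smooth.

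*AMS 2020 Subject Classification:* 49J40, 49J45, 74M15, 35B27.

*Key words:* contact problem, rigid-plastic layer, Hölder stability, $p$-ellipticity, capacity, spring network.

## 1. INTRODUCTION

The continuous dependence of constrained minimizers on the data is usually proved by compactness and Mosco convergence. These arguments need little regularity, which makes them well suited to contact problems. They give no rate, however, and do not show whether the weak assumptions are paid for by a loss of stability.

Sofonea [15] applied them to an elastic body which is clamped on a part $\Gamma_1$ of its boundary and meets, on a part $\Gamma_3$, a rigid base covered by a rigid-plastic layer of thickness $g$. The problem is the following.

**Problem $\mathcal P_g$.** *Find $u_g\in K_g$ such that*
$$J(u_g)=\min_{v\in K_g}J(v).\tag{1.1}$$

Here $J$ is the energy, $X$ is the space of $H^1$ displacements vanishing on $\Gamma_1$, and $K_g\subset X$ is defined by $v_\nu\le g$ on $\Gamma_3$. Theorem 5.1 of [15] shows, in particular, that $g\mapsto u_g$ is continuous for $g>0$. Its proof uses the identity $K_g=gK_1$, so the sets $\Gamma_1$ and $\Gamma_3$ need only be measurable. Later convergence results for more general inequalities can be found in [9, 16].

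Two quantitative facts are elementary and are recalled in Section 4. The map $g\mapsto u_g$ is Lipschitz on $[g_0,1]$, with a constant $O(1/g_0)$. Moreover, if $\Gamma_1$ and $\Gamma_3$ are a positive distance apart, then
$$\|u_g-u_h\|_X\le C|g-h|^\beta\qquad\forall\,g,h\in(0,1]\tag{1.2}$$
with $\beta=1/2$. We study (1.2) under the assumptions of [15] alone. For $\kappa>0$ put
$$\theta(\kappa)=\frac{2\sqrt\kappa}{(1+\sqrt\kappa)^2},$$
so that $\theta(\kappa)<1/2$ unless $\kappa=1$. We prove the following statements.

* For elasticity tensors with ellipticity ratio at most $\Lambda>1$, (1.2) holds for $\beta<1/(1+k_\Omega\sqrt\Lambda)$, where $k_\Omega$ is a Korn constant. It can fail for all $\beta>\theta(\Lambda)$.
* If the ellipticity bounds hold for the full gradient instead of the strain, then (1.2) holds with $\beta=\theta(\Lambda)$ and can fail for all larger $\beta$.
* For each homogeneous isotropic material with Lamé coefficients $\lambda\ne0$ and $\mu$, (1.2) can fail for all $\beta>\theta\big(2(\lambda+\mu)/(\lambda+2\mu)\big)$, hence for $\beta=1/2$.

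The counterexamples exist in every three-dimensional Lipschitz body with a flat piece of boundary. They use countably many small clamped discs and contact annuli. We are not aware of earlier examples in which the exponent $1/2$ fails for this problem.

Several ingredients come from earlier work. The positive results use the test function $|u|^{p-2}u$ and the algebra of $L^p$-dissipativity and $p$-ellipticity, see Cialdea and Maz'ya [4] and Dindoš, Li and Pipher [7]. Our examples show that, in the full-gradient class, the threshold given by this method is the true one. Replacing small constrained regions by a capacity term is classical, see [5] and, for elastic or unilateral problems, [2, 6, 13]. Lemma 3.1 is a variant of the joining lemma of Ansini and Braides [1]. Spring systems were realized by iterated homogenization, with unbounded contrast, in [3], and iterated microstructures were used to reach critical integrability exponents in [8]. The new ingredients are a branching network in which the forces keep turning, and its realization on a flat boundary with fixed contrast.

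The paper is organized as follows. Section 2 studies an optimization problem for spring networks. Section 3 realizes these networks in a half-space. Section 4 describes the contact model, and Section 5 contains the main results, Theorems 5.1 and 5.2.

We write $\xi^s$ for the symmetric part of a matrix $\xi$, $\varepsilon(v)=(\nabla v)^s$, and $C$ for positive constants which may change from line to line. Korn's inequalities can be found in [14]. We also need the geometric form of the Kantorovich inequality [11].

**Theorem 1.1.** *Let $S$ be a symmetric positive definite operator on a Euclidean space, and let $\kappa\ge1$ be the ratio of its extreme eigenvalues. The largest angle between a nonzero vector $\xi$ and $S\xi$ is*
$$\arccos\frac{2\sqrt\kappa}{1+\kappa}=\arcsin\frac{\kappa-1}{\kappa+1}.$$

## 2. THE STUDY OF PROBLEM $\mathcal N$

Fix $\kappa>0$, $\kappa\ne1$. We write $U=(U',U_3)\in\mathbb R^2\times\mathbb R$ and call $U$ *horizontal* if $U_3=0$. A *spring* is a matrix $sQ_\tau$, where $s>0$, $\tau$ is a horizontal unit vector and
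$$Q_\tau=\tau\otimes\tau+\kappa(I-\tau\otimes\tau).$$
We consider two functions $c_0,c_1:\mathbb R^3\times[0,\infty)\to[0,\infty)$ with the following properties.

$(c_0)$ $c_0(V,g)=\mathsf S_0V\cdot V$, where $\mathsf S_0=\operatorname{diag}(s_1,s_1,s_3)$ and $s_1,s_3>0$.

$(c_1)$ $c_1(\cdot,g)$ is continuous, $c_1\ge c_0$, and there is $L>0$ such that $c_1(V,g)=c_0(V,g)$ for $g\ge L|V|$. The function $c_1(\cdot,0)$ is positively homogeneous of degree two, and $c_1(V,0)>c_0(V,0)$ for horizontal $V\neq0$.

A *network* is obtained by finitely many applications of three rules.

1. A single node, the root, carrying one *terminal* is a network. A terminal has a weight $w>0$ and is either *passive* or *active*.
2. Two networks may be connected *in parallel*, by identifying their roots.
3. A network may be connected *in series* with a spring, which joins the old root to a new root.

A spring $Q$ whose ends have displacements $V,W$ has energy $Q(V-W)\cdot(V-W)$. A terminal at a node with displacement $V$ has energy $wc_0(V,g)$ if it is passive, and $wc_1(V,g)$ if it is active.

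**Problem $\mathcal N$.** *Given a network, $g\ge0$ and the displacement $U$ of the root, find displacements of the other nodes which minimize the total energy.*

We call the minimum $c(U,g)$ the *value* of the network. Parallel connection adds values. Series connection replaces $c$ by
$$(Q\,\square\,c)(U,g)=\min_{V\in\mathbb R^3}\{Q(U-V)\cdot(U-V)+c(V,g)\}.\tag{2.1}$$
We can multiply a network by a positive number, by multiplying all its weights and springs. We can also apply an orthogonal map of the horizontal plane to all its directions $\tau$.

Suppose that all terminals are passive. Then $c(U,g)=\mathsf SU\cdot U$ with $\mathsf S$ symmetric and positive definite, and the optimal displacement of terminal $\alpha$ is a linear function $T_\alpha U$. The matrix $T_\alpha$ consists of a horizontal $2\times2$ block $T_\alpha'$ and a vertical entry $t_\alpha$. Let $\ell_\alpha$ be the Hilbert–Schmidt norm of $T'_\alpha$. With $C$ independent of the network,
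$$0<t_\alpha\le1,\qquad \sum_\alpha w_\alpha t_\alpha+\sum_\alpha w_\alpha\ell_\alpha^2\le C\|\mathsf S\|,\qquad \|\mathsf S\|\,\|\mathsf S^{-1}\|\le C.\tag{2.2}$$
Indeed, series connection replaces $T_\alpha$ by $T_\alpha T$ and $\mathsf S$ by $\mathsf ST=(Q^{-1}+\mathsf S^{-1})^{-1}$, where $T=(Q+\mathsf S)^{-1}Q$. Induction gives $0<t_\alpha\le1$ and $\mathsf S=\sum w_\alpha\mathsf S_0T_\alpha$, which bounds the first sum. The second sum is bounded because the energy of the terminals is at most $\mathsf SU\cdot U$. Finally, a common bound on condition numbers is preserved by sums and inverses of positive definite matrices.

**Lemma 2.1.** *Assume $(c_0)$ and let $1\le p<2-2\theta(\kappa)$. There are passive networks with $\|\mathsf S\|=1$ for which $\sum w_\alpha\ell_\alpha^p$ is arbitrarily large.*

*Proof.* Identify the horizontal plane with $\mathbb C$. Define $\psi\in(0,\pi/4)$ by $\cos2\psi=2\sqrt\kappa/(1+\kappa)$. Then
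$$\tan^2\psi=1-2\theta(\kappa)>p-1.$$
By Theorem 1.1, after a rotation or reflection, there is a spring $Q^*$ which maps $e^{-\mathrm i\psi}$ to $e^{\mathrm i\psi}$.

For small $\epsilon>0$ write $1-\epsilon e^{-\mathrm i\psi}=qe^{\mathrm i\delta}$, where
$$q=1-\epsilon\cos\psi+O(\epsilon^2),\qquad\delta=\epsilon\sin\psi+O(\epsilon^2).$$
The positive numbers $a_+=\sin(2\psi-\delta)/\sin2\psi$ and $a_-=\sin\delta/\sin2\psi$ satisfy
$$a_+e^{\mathrm i(\delta+\psi)}+a_-e^{\mathrm i(\delta-\psi)}=e^{\mathrm i\psi},\qquad a_++a_-=\frac{\cos(\psi-\delta)}{\cos\psi}.\tag{2.3}$$
We fix $\epsilon$ so small that
$$\gamma:=(a_++a_-)q^{p-1}=1+\epsilon\cos\psi\,(\tan^2\psi-p+1)+O(\epsilon^2)>1.$$

We construct networks $\mathcal N_n$ whose matrix $\mathsf S$ maps $1$ to $e^{\mathrm i\psi}$. Let $\mathcal N_0$ be a terminal of weight $2\cos\psi/s_1$ in series with $(2\cos\psi)Q^*$. It has this property because $1=(e^{\mathrm i\psi}+e^{-\mathrm i\psi})/(2\cos\psi)$.

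Given $\mathcal N_n$, let $\mathcal N_n^+$ and $\mathcal N_n^-$ be its images under $z\mapsto e^{\mathrm i\delta}z$ and $z\mapsto e^{\mathrm i\delta}\bar z$. Their matrices map $e^{\mathrm i\delta}$ to $e^{\mathrm i(\delta\pm\psi)}$. Connect $(a_+/q)\mathcal N_n^+$ and $(a_-/q)\mathcal N_n^-$ in parallel. By (2.3), the resulting matrix maps $qe^{\mathrm i\delta}$ to $e^{\mathrm i\psi}$. Let $\mathcal N_{n+1}$ be this network in series with $Q^*/\epsilon$.

The new spring maps $1-qe^{\mathrm i\delta}$ to the same force $e^{\mathrm i\psi}$. So when the new root has displacement $1$, the old root has displacement $qe^{\mathrm i\delta}$ and the force is $e^{\mathrm i\psi}$, as required. It also follows that each step multiplies $\sum w_\alpha|T'_\alpha1|^p$ by $\gamma$.

Finally, $\ell_\alpha\ge|T'_\alpha1|$, and (2.2) gives $1\le\|\mathsf S\|\le C$ for all $n$. We divide $\mathcal N_n$ by $\|\mathsf S\|$ to conclude. $\square$

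For $M\ge1$ let $\mathcal U_M=\{U\in\mathbb R^3:|U|\le M,\ |U'|\ge1/M\}$.

**Theorem 2.2.** *Assume $(c_0)$, $(c_1)$, and let $\theta(\kappa)<\beta<1/2$ and $M\ge1$. There exist a network with value $c$ and a number $g\in(0,1/M]$ such that*
$$c(U,0)\le\frac{|U|^2}{M}\quad\forall\,U\in\mathbb R^3,\qquad c(U,0)-c(U,g)\ge Mg^{2\beta}\quad\forall\,U\in\mathcal U_M.\tag{2.4}$$

*Proof.* In this proof $C$ may depend on $M$ and $\beta$, but not on the network. Define
$$\phi(V)=\min_W\{\mathsf S_0(W-V)\cdot(W-V)+c_1(W,0)-c_0(W,0)\}.$$
This function is nonnegative and positively homogeneous of degree two. It is continuous, since $\phi(V)-\mathsf S_0V\cdot V$ is finite and concave. By $(c_1)$, it is positive at horizontal $V\ne0$. Hence there is $\eta\in(0,1)$ such that $\phi(V)\ge\eta|V'|^2$ for $|V_3|\le\eta|V'|$, and so
$$\phi(V)\ge\eta|V'|^2-\eta^{-1}V_3^2\qquad\forall\,V\in\mathbb R^3.\tag{2.5}$$
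Also, $c_1(\cdot,0)\le C_1c_0(\cdot,0)$ for some $C_1\ge1$.

Choose $p\in(2-2\beta,\,2-2\theta(\kappa))$. Take a network from Lemma 2.1, connect it in parallel with its rotation by a right angle, and divide by $2C_1M$. Then $\|\mathsf S\|\le1/(C_1M)$, so the first inequality in (2.4) holds whichever terminals we activate. The number $\Xi=\sum w_\alpha\ell_\alpha^p$ can still be taken arbitrarily large. The terminals come in pairs $\alpha,\alpha^*$ with equal $w,\ell,t$, and
$$|T'_\alpha U'|^2+|T'_{\alpha^*}U'|^2=\ell_\alpha^2|U'|^2.\tag{2.6}$$

Put $\eta_1=\eta/(2M^2)$. By (2.2), the terminals with $\ell_\alpha\ge1$ or $t_\alpha>\eta_1\ell_\alpha$ contribute to $\Xi$ at most
$$\sum w_\alpha\ell_\alpha^2+\eta_1^{-p}\sum w_\alpha t_\alpha\le C.$$
For $n\ge0$, let $I_n$ be the set of remaining terminals with $2^{-n-1}\le\ell_\alpha<2^{-n}$. The numbers $2^{-n(p-2+2\beta)}$ are summable. If $\Xi$ is large, there is therefore an $n$ with $\sum_{I_n}w_\alpha\ell_\alpha^p\ge C^{-1}2^{-n(p-2+2\beta)}\Xi$. Consequently,
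$$\sum_{I_n}w_\alpha\ell_\alpha^2\ge C^{-1}2^{-2\beta n}\,\Xi.\tag{2.7}$$

Activate the terminals in $I_n$ and set $g=LM2^{-n}$. Let $U\in\mathcal U_M$. Since $L|T_\alpha U|\le g$ for $\alpha\in I_n$, we have $c(U,g)=\mathsf SU\cdot U$.

To estimate $c(U,0)$, expand the passive energy about its minimizer. If the terminals have displacements $V_\alpha$, this energy is at least
$$\mathsf SU\cdot U+\sum w_\alpha\mathsf S_0(V_\alpha-T_\alpha U)\cdot(V_\alpha-T_\alpha U).$$
Activation adds $\sum_{I_n}w_\alpha(c_1-c_0)(V_\alpha,0)$. Using (2.5)–(2.7), we obtain
$$c(U,0)-c(U,g)\ge\sum_{I_n}w_\alpha\phi(T_\alpha U)\ge\frac{\eta}{4M^2}\sum_{I_n}w_\alpha\ell_\alpha^2\ge C^{-1}\Xi\,g^{2\beta}.$$
This proves (2.4) for large $\Xi$. Taking a horizontal $U$ of length $1/M$ in (2.4) gives $g^{2\beta}\le M^{-4}$, so $g\le1/M$. $\square$

## 3. THE STUDY OF PROBLEM $\mathcal H$

A *tensor* is a symmetric linear operator $\mathcal E$ on square matrices. For $\Lambda>1$ we consider the conditions

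$(E_\Lambda)$ $\quad|\xi^s|^2\le\mathcal E\xi\cdot\xi\le\Lambda|\xi^s|^2$ for all $\xi$;

$(L_\Lambda)$ $\quad|\xi|^2\le\mathcal E\xi\cdot\xi\le\Lambda|\xi|^2$ for all $\xi$.

The first describes elasticity tensors, and the second is the Legendre condition. We work in dimension three and treat three cases together. Each specifies a class $\mathcal M$ of tensors, a reference tensor $\mathcal E_0\in\mathcal M$ and a number $\kappa\neq1$.

**(a)** $\mathcal M=\{\mathcal E_0\}$, where $\mathcal E_0\xi=2\mu\xi^s+\lambda(\operatorname{tr}\xi)I$ with $\mu>0$, $3\lambda+2\mu>0$, $\lambda\ne0$. Here $\kappa=2(\lambda+\mu)/(\lambda+2\mu)$.

**(b)** $\mathcal M$ is defined by $(E_\Lambda)$, $\mathcal E_0\xi=\xi^s$ and $\kappa=\Lambda$.

**(c)** $\mathcal M$ is defined by $(L_\Lambda)$, $\mathcal E_0\xi=\xi$ and $\kappa=\Lambda$.

Let $H=\{x_3>0\}$, so that $v_\nu=-v_3$ on $\partial H$. Let $\mathcal D=\{v\in L^6(H)^3:\nabla v\in L^2\}$. The trace, Hardy and Korn inequalities give, for $v\in\mathcal D$ and $x_0\in\partial H$,
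$$\|v\|_{L^4(\partial H)}+\big\||x-x_0|^{-1}v\big\|_{L^2(H)}+\|\nabla v\|_{L^2(H)}\le C\|\varepsilon(v)\|_{L^2(H)}.\tag{3.1}$$

A *pattern* is a triple $P=(A,B,\mathcal E)$. Here $A\subset\partial H$ is a nonempty finite union of closed discs, $B\subset\partial H$ is a finite union of closed annuli, all these pieces are pairwise disjoint, and $\mathcal E:H\to\mathcal M$ is measurable. A field is *$g$-admissible* if $v=0$ on $A$ and $v_\nu\le g$ on $B$.

**Problem $\mathcal H$.** *Given a pattern $P$, $U\in\mathbb R^3$ and $g\ge0$, minimize $\int_H\mathcal E\nabla v\cdot\nabla v\,dx$ among the $g$-admissible fields $v\in U+\mathcal D$.*

By (3.1) there is a unique minimizer. We denote the minimum by $c_P(U,g)$. It is convex in $U$ and nonincreasing in $g$, and $c_P(\cdot,0)$ is positively homogeneous of degree two. Uniformly in $g$,
$$C^{-1}|U|^2\le c_P(U,g)\le C|U|^2,\qquad\big|c_P(U,g)^{1/2}-c_P(V,g)^{1/2}\big|\le C|U-V|.\tag{3.2}$$
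The lower bound follows from (3.1). For the other bounds, note that $c_P(0,g)=0$ and add $(1-\chi)(V-U)$ to a competitor, where $\chi$ is a cut-off equal to one near $A\cup B$.

A function $c(U,g)$ is *realizable* if, for every $\epsilon>0$, some pattern satisfies $|c_P-c|\le\epsilon c$ everywhere. Our aim is to show that the values of suitable networks are realizable.

We first describe how to *insert* $P$ in a half-ball $G=H\cap\{|x-x_0|<R\}$, $x_0\in\partial H$, at a scale $\rho\ll R$. The half-ball is initially filled with a measurable $\mathcal M$-valued tensor field. Let $k$ be the largest integer with $2^{3k+1}\rho\le R$, and assume that $k\ge1$ and $A\cup B\subset\{|x|<2^k\}$. We impose the constraints on $x_0+\rho A$ and $x_0+\rho B$, and replace the tensor by $\mathcal E((x-x_0)/\rho)$ for $|x-x_0|<2^{2k}\rho$.

Denote by $E$ and $\widetilde E$ the quadratic energies in $G$ before and after insertion. Let $\bar v$ be the mean of $v$ over $G\cap\{|x-x_0|>R/2\}$.

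**Lemma 3.1.** *The following statements hold for every $g\ge0$, with $C$ depending only on $P$ and $\mathcal M$.*

i) *For each $v\in H^1(G)^3$ there is a $g$-admissible $\tilde v$, equal to $v$ for $|x-x_0|>R/2$, such that*
$$\widetilde E(\tilde v)\le E(v)+\rho c_P(\bar v,g)+\frac Ck\big(\|\nabla v\|_{L^2(G)}^2+\rho|\bar v|^2\big).$$

ii) *For each $g$-admissible $\tilde v\in H^1(G)^3$ there is a $v$, equal to $\tilde v$ for $|x-x_0|>R/2$, such that*
$$E(v)+\rho c_P(\bar v,g)\le\widetilde E(\tilde v)+\frac Ck\|\nabla\tilde v\|^2_{L^2(G)}.$$

*Proof.* By scaling, take $x_0=0$ and $\rho=1$. Let $G_l=H\cap\{2^l<|x|<2^{l+1}\}$ and let $v_l$ be the mean of $v$ on $G_l$. Let $\chi_l$ equal one for $|x|\le2^l$ and zero for $|x|\ge2^{l+1}$, with $|\nabla\chi_l|\le C2^{-l}$. For $l<3k$, the Poincaré inequality on $G_l$ and the Sobolev–Poincaré inequality on $G$ give
$$\|\nabla(\chi_l(v-v_l))\|_{L^2(G_l)}\le C\|\nabla v\|_{L^2(G_l)},\qquad|v_l-\bar v|\le C2^{-l/2}\|\nabla v\|_{L^2(G)}.\tag{3.3}$$

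i) Choose $l\in[2k,3k)$ such that $G_l$ carries at most a fraction $1/k$ of $\int_G|\nabla v|^2$. Let $w$ solve Problem $\mathcal H$ with $U=v_l$. By (3.1) and (3.2), there is $n\in[k,2k)$ with
$$\int_{G_n}\big(|\nabla w|^2+|x|^{-2}|w-v_l|^2\big)\,dx\le\frac Ck|v_l|^2.$$
Set $\tilde v=v-\chi_l(v-v_l)+\chi_n(w-v_l)$. It equals $w$ for $|x|\le2^n$, is constant between the two shells, and equals $v$ for $|x|\ge2^{l+1}$. Hence
$$\widetilde E(\tilde v)\le E(v)+c_P(v_l,g)+\frac Ck\big(\|\nabla v\|^2_{L^2(G)}+|v_l|^2\big).$$
We replace $v_l$ by $\bar v$ using (3.2) and (3.3).

ii) Choose $n\in[k,2k)$ and $l\in[2k,3k)$ such that each of $G_n,G_l$ carries at most a fraction $1/k$ of $\int_G|\nabla\tilde v|^2$. Set $v=\tilde v-\chi_l(\tilde v-\tilde v_l)$. The field $\tilde v_n+\chi_n(\tilde v-\tilde v_n)$ is a competitor in Problem $\mathcal H$, so
$$E(v)+c_P(\tilde v_n,g)\le\widetilde E(\tilde v)+\frac Ck\|\nabla\tilde v\|^2_{L^2(G)}.$$
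In particular, $c_P(\tilde v_n,g)\le C\|\nabla\tilde v\|^2_{L^2(G)}$. By (3.2) and (3.3), replacing $\tilde v_n$ by $\bar v$ costs at most $C2^{-k/2}\|\nabla\tilde v\|^2_{L^2(G)}$. $\square$

Springs will be produced by long rows of patterns. For a horizontal unit vector $\tau$, let $r>0$ and $\varphi\in[0,\pi]$ be polar coordinates about the line $\mathbb R\tau$, with frame $e_r,e_\varphi$. We call a symmetric positive definite matrix $Q$ a *line stiffness* if there exist $\tau$ and a constant $\mathcal E_*\in\mathcal M$ with the following property. For each $Y\in\mathbb R^3$ there is a field $Z=-Y\log r+\Theta(\varphi)$, with $\Theta$ smooth and linear in $Y$, such that $\Sigma=\mathcal E_*\nabla Z$ satisfies, for $r>0$,
$$\operatorname{Div}\Sigma=0\ \text{ in }H,\qquad\Sigma\nu=0\ \text{ on }\partial H,\qquad-\int_0^\pi\Sigma e_r\,r\,d\varphi=QY.\tag{3.4}$$

In each of our three cases, a positive multiple of every $Q_\tau$ is a line stiffness. By rotation it suffices to check this for $\tau=e_1$.

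In case (a), take $\mathcal E_*=\mathcal E_0$ and
$$\Theta'(\varphi)=(Y\cdot e_\varphi)e_r+\frac{\lambda}{\lambda+2\mu}(Y\cdot e_r)e_\varphi,\qquad\Theta(0)=0.$$
The component $Z_1=-Y_1\log r$ is an antiplane shear field. The other two components form Flamant's solution [12], whose stress in the cross-section is $-2\mu\kappa\,r^{-1}(Y\cdot e_r)\,e_r\otimes e_r$. Thus $Q=\pi\mu Q_\tau$.

In case (b), take
$$\mathcal E_*\xi\cdot\xi=\Lambda|\xi^s|^2-2(\Lambda-1)\big((\xi^s_{12})^2+(\xi^s_{13})^2\big).$$
Its antiplane shear modulus is $1/2$, and its Lamé coefficients in the cross-section are $0$ and $\Lambda/2$. The same calculation gives $Q=\frac\pi2Q_\tau$.

In case (c), take $\mathcal E_*\xi=Q'\xi$ and $\Theta=0$. This shows that $\pi Q'$ is a line stiffness for every symmetric $Q'$ with $I\le Q'\le\Lambda I$.

**Lemma 3.2.** *Let $Q$ be a line stiffness and put $E(v)=\int_H\mathcal E_*\nabla v\cdot\nabla v\,dx$. For $1\le i\le N$, let $\bar v_i$ be the mean defined above for the half-ball with centre $(i-\frac12)\tau$ and radius $1/2$. Then the following statements hold as $N\to\infty$, uniformly in $Y$ and $v$.*

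i) *For each $Y$ there is $v\in\mathcal D$ with all $\bar v_i=Y$ and $E(v)\le(1+o(1))\frac N{\log N}\,QY\cdot Y$.*

ii) *If $v\in\mathcal D$ and $Y=\frac1N\sum\bar v_i$, then $E(v)\ge(1-o(1))\frac N{\log N}\,QY\cdot Y$.*

*Proof.* Choose coordinates with $\tau=e_1$. Integration by parts over a half-annulus in the cross-section, together with (3.4), gives
$$\int_0^\pi\Sigma\cdot\nabla Z\,d\varphi=r^{-2}\,QY\cdot Y.\tag{3.5}$$
Put $t=\min(x_1,N-x_1)$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$, and set $\chi=\zeta(r)\zeta(t/r)$. This function is supported in $\{1\le r\le t\}$, equals one on $\mathcal T=\{2\le r\le t/2\}$, and satisfies $|\nabla\chi|\le C/r$.

i) Let $\delta$ be the distance to the segment $[0,Ne_1]$ and set
$$z=Y\log^+\frac{N}{\max(\delta,1)}+\chi\Theta.$$
We have $\nabla z=\nabla Z$ on $\mathcal T$. Elsewhere $|\nabla z|\le C|Y|/\delta$, and $\nabla z=0$ unless $1\le\delta\le N$. Moreover,
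$$\int_{\{1\le\delta\le N\}\setminus\mathcal T}\delta^{-2}\,dx\le CN+C\int_0^N\log\frac{2N}{t}\,dx_1\le CN.$$
Thus (3.5) gives $E(z)\le(N\log N)\,QY\cdot Y+CN|Y|^2$. Take $v=z/\log N$.

ii) By (3.4),
$$\int_H\chi\Sigma\cdot\nabla v\,dx=-\int_H(\Sigma\nabla\chi)\cdot v\,dx.$$
Write $\nabla\chi=\mathbf 1_{\{t>0\}}\zeta'(r)e_r+b$. The remainder $b$ is supported in $\{0\le t\le2r,\ 1\le r\le N\}$, and $|b|\le C/r$. On this set $r$ is comparable to the distance to the nearer end of the segment. The Cauchy–Schwarz and Hardy inequalities therefore bound the contribution of $b$ by $C|Y|\sqrt N\|\nabla v\|_{L^2}$.

In the main term, replace $v$ by $\bar v_i$ on each half-cylinder $\{i-1<x_1<i,\ r<2\}$. By Poincaré's inequality, the total error has the same bound. By (3.4), the resulting integral is $QY\cdot\sum\bar v_i=N\,QY\cdot Y$. Using the Cauchy–Schwarz inequality for $\mathcal E_*$, (3.5) and (3.1), we find
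$$N\,QY\cdot Y\le\Big(\sqrt{(N\log N)\,QY\cdot Y}+C|Y|\sqrt N\Big)\sqrt{E(v)},$$
which proves ii). $\square$

**Lemma 3.3.** *If $c$ and $c^*$ are realizable, $s>0$ and $Q$ is a line stiffness, then $sc$, $c+c^*$ and $(sQ)\,\square\,c$ are realizable.*

*Proof.* The three operations preserve relative error bounds, so we may assume $c=c_P$ and $c^*=c_{P^*}$. Dilating $P$ by the factor $s$ gives $sc$.

Fill $H$ with $\mathcal E_*$ and insert patterns $P_i\in\{P,P^*\}$ at scale $\rho$ in the $N$ half-balls of Lemma 3.2. This gives a pattern $\widetilde P$. Sum the estimates of Lemma 3.1 and absorb the errors by (3.1) and (3.2). As $\rho\to0$ we obtain, uniformly in $N,U,g$,
$$c_{\widetilde P}=(1+o(1))\Phi,\qquad\Phi(U,g)=\min_{v\in U+\mathcal D}\Big\{E(v)+\rho\sum_{i=1}^Nc_{P_i}(\bar v_i,g)\Big\}.$$

For the sum, take $N=2$, $P_1=P$ and $P_2=P^*$. The competitor $v=U$ gives $\Phi\le\rho(c+c^*)$. The minimizer therefore satisfies $|\bar v_i-U|\le C\sqrt\rho\,|U|$, and (3.2) yields $\Phi=(1+o(1))\rho(c+c^*)$.

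For the series connection, take all $P_i=P$ and $\rho=1/(s\log N)$. Apply Lemma 3.2 to $v-U$, using Jensen's inequality for $c(\cdot,g)$ in the lower bound. This gives $\Phi=(1+o(1))N\rho\,\big((sQ)\,\square\,c\big)$ as $N\to\infty$.

In both cases a dilation removes the prefactor. $\square$

It remains to build the terminals. An active terminal must convert horizontal displacement into normal contact.

**Lemma 3.4.** *In each of the cases (a)–(c) there are realizable functions satisfying $(c_0)$ and $(c_1)$.*

*Proof.* Let $A$ be the unit disc, and let $v^V$ solve Problem $\mathcal H$ for the pattern $(A,\emptyset,\mathcal E_0)$ and $U=V$. This field is linear in $V$ and smooth up to $\partial H\setminus A$. By rotational symmetry, its energy has the form $(c_0)$.

In cases (a) and (b), we take this energy as $c_0$. The tensor $\mathcal E_0$ is isotropic, with $\lambda=0$ and $\mu=1/2$ in case (b). The field $v^V-V$ is generated by a surface traction supported in $A$, with resultant $-\mathsf S_0V$. It is the convolution of this traction with the Boussinesq–Cerruti kernel, which is smooth off the origin and homogeneous of degree $-1$.

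By Cerruti's formula [12, §3.6], a horizontal point force $f$ at the origin produces on $\partial H$ the vertical displacement $f\cdot x/(4\pi(\lambda+\mu)|x|^2)$. For horizontal $V$ we thus have
$$v^V_\nu(x)=\frac{s_1\,V\cdot x}{4\pi(\lambda+\mu)|x|^2}+O(|V||x|^{-2}),\qquad x\in\partial H,\quad|x|\to\infty.$$
Let $B=\{x\in\partial H:R_1\le|x|\le2R_1\}$ with $R_1$ large, and put $c_1=c_{(A,B,\mathcal E_0)}$. For a suitable $L$, the field $v^V$ is $g$-admissible whenever $g\ge L|V|$. It is not $0$-admissible if $V\ne0$ is horizontal. Uniqueness of the minimizer gives $(c_1)$.

In case (c), $v^V=(1-\omega)V$, where $\omega$ is the harmonic capacitary potential of $A$ and $0<\omega<1$ off $A$. Its energy is $c_0'(V,g)=s_0|V|^2$. Adding a contact annulus gives a function $c_1'\ge c_0'$. Equality holds if $g\ge|V|$, and the inequality is strict if $g=0$ and $V_3<0$.

For $e\in\{\pm e_1,\pm e_2\}$ put $n_e=(e+e_3)/\sqrt2$ and $Q^e=I+(\Lambda-1)n_e\otimes n_e$. By Lemma 3.3, the functions
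$$c_l=\sum_eQ^e\,\square\,c_l'\qquad(l=0,1)$$
are realizable. The minimizer in $(Q^e\,\square\,c_0')(V,g)$ is $T_eV$, where
$$T_e=(Q^e+s_0I)^{-1}Q^e=b_0I+b_1n_e\otimes n_e,\qquad b_0,b_1>0,\quad\|T_e\|\le1.$$
Since $\sum_e n_e\otimes n_e=\operatorname{diag}(1,1,2)$, condition $(c_0)$ holds with $\mathsf S_0=s_0\sum_e T_e$. For horizontal $V\ne0$, the number $(T_eV)_3=b_1V\cdot e/2$ is negative for some $e$. Hence $(c_1)$ holds with $L=1$. $\square$

**Theorem 3.5.** *Consider one of the cases (a)–(c), and let $\theta(\kappa)<\beta<1/2$ and $M\ge1$. There exist a pattern $P$ and $g\in(0,1/M]$ such that $c=c_P$ satisfies (2.4).*

*Proof.* Apply Theorem 2.2, with $2M$ in place of $M$, to the functions of Lemma 3.4. The value of the resulting network is realizable by Lemma 3.3. Any pattern with a sufficiently small relative error satisfies (2.4). $\square$

## 4. THE MODEL

We recall the model of [15]. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain with outward normal $\nu$. Its boundary $\Gamma$ is partitioned into measurable sets $\Gamma_1,\Gamma_2,\Gamma_3$, where $\Gamma_1$ has positive measure. The data are a body force $f_0\in L^2(\Omega)^d$, a traction $f_2\in L^2(\Gamma_2)^d$ and a yield limit $F\in L^2(\Gamma_3)$, $F\ge0$. With $v_\nu=v\cdot\nu$, define
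$$X=\{v\in H^1(\Omega)^d:v=0\text{ on }\Gamma_1\},\qquad K_g=\{v\in X:v_\nu\le g\text{ on }\Gamma_3\},$$
$$a(u,v)=\int_\Omega\mathcal E\nabla u\cdot\nabla v\,dx,\qquad\langle f,v\rangle=\int_\Omega f_0\cdot v\,dx+\int_{\Gamma_2}f_2\cdot v\,da,$$
$$j(v)=\int_{\Gamma_3}Fv_\nu^+\,da-\langle f,v\rangle,\qquad J(v)=\tfrac12a(v,v)+j(v).$$
We give $X$ the $H^1$ norm. The field $\mathcal E$ is measurable. After multiplying $J$ by a constant, the assumptions of [15] say that $(E_\Lambda)$ holds almost everywhere for some $\Lambda$. We also allow $(L_\Lambda)$. Let $k_\Omega\ge1$ be a constant for which Korn's second inequality holds in the form
$$\|\nabla v\|_{L^2}^2\le k_\Omega^2\|\varepsilon(v)\|_{L^2}^2+C\|v\|_{L^2}^2\qquad\forall\,v\in H^1(\Omega)^d.\tag{4.1}$$

Problem $\mathcal P_g$ has a unique solution for each $g\ge0$, and $\|u_g\|_X\le C$ because $J(u_g)\le0$. For $g=0$ it is the Signorini problem. The function $m(g)=J(u_g)$ is nonincreasing and convex. Put $\Delta(g)=m(0)-m(g)$. For $0\le h<g$ we have $u_h\in K_g$, so
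$$\tfrac12a(u_g-u_h,u_g-u_h)\le m(h)-m(g)\le\Delta(g-h).\tag{4.2}$$

We define the *total contact force* at $g=0$ by
$$\mathcal R=\sup_{v\in K_1}\mathcal F(v),\qquad\mathcal F(v)=\langle f,v\rangle-a(u_0,v).\tag{4.3}$$
If $\mathcal F(v)=\int_{\Gamma_3}\varpi v_\nu\,da$ for a pressure $\varpi\ge0$, then $\mathcal R\le\int_{\Gamma_3}\varpi\,da$. Thus $\mathcal R=\infty$ excludes an integrable pressure. Since $K_0$ is a cone, $\mathcal F(u_0)=0$ and $\mathcal F\le0$ on $K_0$. By convexity and $F\ge0$,
$$\Delta(g)\le\mathcal F(u_g)\le g\mathcal R\qquad(g>0).\tag{4.4}$$

We can now verify the two elementary facts from the introduction. For $g>0$, the field $u_g/g$ minimizes $\frac g2a(v,v)+j(v)$ on $K_1$. Hence $a(u_g-u_h,\,u_g/g-u_h/h)\le0$, which gives $\|u_g-u_h\|_X\le C|g-h|/g$.

Next, by [10, Lemma 1.5.1.9] there is a field
$$W\in C^\infty(\overline\Omega)^d,\qquad W\cdot\nu\ge1\quad\text{a.e. on }\Gamma.\tag{4.5}$$
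If $\operatorname{dist}(\Gamma_1,\Gamma_3)>0$, a cut-off gives $\widetilde W\in X$ with $\widetilde W_\nu\ge1$ on $\Gamma_3$. Then $K_1-\widetilde W\subset K_0$ and $\mathcal R\le\mathcal F(\widetilde W)$. In this case (4.2) and (4.4) give (1.2) with $\beta=1/2$.

## 5. STABILITY AND OPTIMALITY RESULTS

The first main result requires no separation between $\Gamma_1$ and $\Gamma_3$.

**Theorem 5.1.** *In the setting of Section 4, assume one of the following.*

i) *$(E_\Lambda)$ holds a.e. and $0<\beta<1/(1+k_\Omega\sqrt\Lambda)$.*

ii) *$(L_\Lambda)$ holds a.e. and $\beta=\theta(\Lambda)$.*

*Then $\|u_g-u_h\|_X\le C|g-h|^\beta$ for all $g,h\in[0,1]$.*

For the examples we use the following geometric assumption.

$(G)$ $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain with $\Omega\cap\mathcal O=H\cap\mathcal O$ for an open ball $\mathcal O$ centred on $\partial H$. The set $\Gamma_0\subset\Gamma\setminus\mathcal O$ has positive measure.

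**Theorem 5.2.** *Assume $(G)$, consider one of the cases (a)–(c), and let $f_2=0$. For every $f_0$ outside a proper closed subspace of $L^2(\Omega)^3$, there exist a partition of $\Gamma$ and a measurable field $\mathcal E:\Omega\to\mathcal M$ with the following properties.*

i) *$\Gamma_1$ is the union of $\Gamma_0$ and countably many closed discs, and $\Gamma_3$ is a countable union of closed annuli. The discs and annuli are pairwise disjoint and lie in $\Gamma\cap\mathcal O$.*

ii) *For every nonnegative $F\in L^2(\Gamma_3)$ and every $\beta>\theta(\kappa)$,*
$$\limsup_{g\to0^+}\,g^{-\beta}\|u_g-u_0\|_X=\infty.\tag{5.1}$$
*In particular, (1.2) fails.*

iii) *The total contact force (4.3) is infinite.*

The allowed loads include elements of $C_c^\infty(\Omega)^3$, since this space is dense in $L^2(\Omega)^3$.

*Proof of Theorem 5.1.* Let $0<g\le1$, $u=u_g$ and $\omega=\max(|u|,g)^{-\beta}$. Note that $\beta<1/2$, and that $\omega u$ and $\omega^2u$ belong to $X$. For small $s>0$ we have $(1-s\omega^2)u\in K_g$ and
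$$j((1-s\omega^2)u)=j(u)-sj(\omega^2u).$$
Minimality, $F\ge0$ and $|\omega^2u|\le1+|u|$ therefore give
$$a(u,\omega^2u)\le-j(\omega^2u)\le C.\tag{5.2}$$
We claim that
$$\int_{\{|u|\le g\}}|\nabla u|^2\,dx\le Cg^{2\beta}.\tag{5.3}$$

In case i), put $v=\omega u$ and $T=u\otimes\nabla\omega$. Then
$$\omega\nabla u=\nabla v-T,\qquad\nabla(\omega^2u)=\omega(\nabla v+T).$$
We have $T=0$ a.e. on $\{|u|\le g\}$, and $|T|=\frac\beta{1-\beta}\big|\nabla|v|\big|$ elsewhere. The symmetry of $\mathcal E$ and (4.1) yield
$$a(u,\omega^2u)=\int_\Omega(\mathcal E\nabla v\cdot\nabla v-\mathcal ET\cdot T)\,dx\ge\Big(\frac1{k_\Omega^2}-\frac{\Lambda\beta^2}{(1-\beta)^2}\Big)\|\nabla v\|^2_{L^2}-C\|v\|_{L^2}^2.$$
The coefficient in parentheses is positive, and $|v|\le1+|u|$. So (5.2) gives $\|\nabla v\|_{L^2}\le C$. Since $\nabla v=g^{-\beta}\nabla u$ a.e. on $\{|u|\le g\}$, (5.3) follows.

In case ii), on $\{|u|>g\}$ we have $\nabla(\omega^2u)=\omega^2\mathsf M\nabla u$, where $\mathsf M=I-2\beta\,u\otimes u/|u|^2$. By Theorem 1.1, the matrices $\mathsf M\nabla u$ and $\mathcal E\nabla u$ make angles with $\nabla u$ of at most
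$$\arcsin\frac\beta{1-\beta}\qquad\text{and}\qquad\arccos\frac{2\sqrt\Lambda}{1+\Lambda},$$
respectively. For $\beta=\theta(\Lambda)$ these add up to $\pi/2$. Hence the integrand of $a(u,\omega^2u)$ is nonnegative on $\{|u|>g\}$. On the complement it is at least $g^{-2\beta}|\nabla u|^2$, and (5.3) follows again.

Now let $z=\min(|u|,g)W$, with $W$ from (4.5). Then $z\in X$ and $u-z\in K_0$. Moreover,
$$|z|\le Cg,\qquad|\nabla z|\le C\big(g+|\nabla u|\mathbf 1_{\{|u|\le g\}}\big).$$
By (5.3),
$$\Delta(g)\le J(u-z)-J(u)\le C(g+g^{2\beta})\le Cg^{2\beta}.$$
We conclude by (4.2). $\square$

The proof of Theorem 5.2 needs one more preliminary result. Assume $(G)$, fix $f_0$, and take $f_2=0$ and $F=0$. A *configuration* is a triple $\mathcal C=(\Gamma_1,\Gamma_3,\mathcal E)$ as in Theorem 5.2, but with finitely many discs and annuli. We write $m_{\mathcal C}$ and $\Delta_{\mathcal C}$ for the corresponding functions. A closed square in $\Gamma\cap\mathcal O$ is *free* if it does not meet $\Gamma_1\cup\Gamma_3$.

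Given a configuration $\mathcal C$, a free square $\Pi$ and a pattern $P$, define
$$\widehat J_g(v)=J(v)+\frac12\int_\Pi c_P(v,g)\,da.$$
Let $\hat u_g$ be its minimizer on $K_g$ and $\widehat m(g)$ its minimum. Divide $\Pi$ into equal squares $\Pi_i$ of small side $\delta$, and insert $P$ at their centres with $R=\delta/2$ and $\rho=\delta^2$. Denote the new configuration by $\mathcal C^\delta$.

**Lemma 5.3.** *For each $g\ge0$, $m_{\mathcal C^\delta}(g)\to\widehat m(g)$ as $\delta\to0$. The traces of the corresponding solutions converge to that of $\hat u_g$ in $L^2(\Gamma\setminus\Pi)^3$.*

*Proof.* The trace and Poincaré inequalities on the cubes with bases $\Pi_i$ give
$$\sum_i\int_{\Pi_i}|v-\bar v_i|^2\,da\le C\delta\|\nabla v\|^2_{L^2(\Omega)}.$$
Together with (3.2), this implies
$$\delta^2\sum_i|\bar v_i|^2\le C\|v\|_X^2,\qquad\Big|\delta^2\sum_ic_P(\bar v_i,g)-\int_\Pi c_P(v,g)\,da\Big|\le C\sqrt\delta\,\|v\|_X^2.\tag{5.4}$$
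Apply either modification of Lemma 3.1 in all the half-balls. It preserves the constraints of $\mathcal C$. By Korn's inequality for fields vanishing on $\Gamma_0$, it maps bounded families in $H^1$ to bounded families. It changes such fields by $O(\delta)$ in $L^2(\Omega)$, since the difference vanishes on the outer part of each half-ball. The load term therefore changes by $o(1)$. Note also that $k\to\infty$ as $\delta\to0$.

Lemma 3.1 i), applied to $\hat u_g$, and (5.4) now give $\limsup m_{\mathcal C^\delta}(g)\le\widehat m(g)$. The solutions for $\mathcal C^\delta$ are bounded in $H^1$. Applying Lemma 3.1 ii) to them, we obtain $v^\delta\in K_g$ with the same traces outside $\Pi$ and
$$\widehat J_g(v^\delta)\le m_{\mathcal C^\delta}(g)+o(1).$$
Thus the minima converge. Strong convexity of $\widehat J_g$ gives $v^\delta\to\hat u_g$ in $H^1$, which proves the statement on traces. $\square$

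*Proof of Theorem 5.2.* We proceed in four steps.

*Step 1. The load.* Let $\mathcal C_0=(\Gamma_0,\emptyset,\mathcal E_0)$ and fix a free square $O_0$. For this configuration the solution is a bounded linear function of $f_0$. Its range is dense in $X$, because a field which is $a$-orthogonal to the range is $L^2$-orthogonal to every $f_0$. Hence the loads for which the horizontal part of the solution vanishes a.e. on $O_0$ form a proper closed subspace. Fix $f_0$ outside it.

*Step 2. The induction.* Choose $\beta_n\in(\theta(\kappa),1/2)$ with $\beta_n\to\theta(\kappa)$. We construct configurations $\mathcal C_n$, free squares $O_n$ and numbers $g_n\in(0,1/n]$ such that
$$\Delta_{\mathcal C_n}(g_l)>g_l^{2\beta_l}\qquad(1\le l\le n),\tag{5.5}$$
and such that the horizontal part of the solution for $\mathcal C_n$ at $g=0$ is not a.e. zero on $O_n$.

Suppose that $\mathcal C_{n-1}$ has been constructed, and let $u$ be its solution at $g=0$. Choose disjoint closed squares $\Pi,O_n\subset O_{n-1}$ on neither of which $u'$ vanishes a.e. For $M\ge n$, let $P$ and $g_*$ be given by Theorem 3.5 with $\beta=\beta_n$, and form $\widehat J_g$.

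We have $0\le c_P(U,g)\le|U|^2/M$ for all $g\ge0$. So, as $M\to\infty$, $\widehat m(g)\to m_{\mathcal C_{n-1}}(g)$ for each fixed $g$, and $\hat u_0\to u$ in $H^1$ by strong convexity. In particular, for large $M$ the set $\{x\in\Pi:\hat u_0(x)\in\mathcal U_M\}$ has area at least some $b>0$ independent of $M$. Since $\hat u_0\in K_{g_*}$ and $c_P$ is nonincreasing in $g$, (2.4) gives
$$\widehat m(0)-\widehat m(g_*)\ge\frac12\int_\Pi\big(c_P(\hat u_0,0)-c_P(\hat u_0,g_*)\big)\,da\ge\frac{bM}2\,g_*^{2\beta_n}.$$

Fix a large $M$ and put $g_n=g_*$. Then $\widehat m(0)-\widehat m(g_l)>g_l^{2\beta_l}$ for all $l\le n$, and $\hat u_0'$ is not a.e. zero on $O_n$. By Lemma 5.3, $\mathcal C_n=\mathcal C_{n-1}^\delta$ has the required properties for small $\delta$. We also take $\delta$ so small that the tensor is changed on a set of volume at most $2^{-n}$.

*Step 3. The limit.* Let $\Gamma_1$ and $\Gamma_3$ be the unions of the clamped and contact sets of the $\mathcal C_n$, and let $\Gamma_2$ be the rest of $\Gamma$. Then i) holds. At almost every point the tensors $\mathcal E_n$ are eventually constant in $n$. Let $\mathcal E$ be their limit.

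For each $g$, the constraint sets of the $\mathcal C_n$ decrease to $K_g$. Dominated convergence gives $\limsup m_{\mathcal C_n}(g)\le m(g)$. Conversely, the solutions $v_n$ are bounded in $H^1$. Every weak limit $v$ of a subsequence belongs to $K_g$, and along that subsequence $\mathcal E_n^{1/2}\nabla v_n\rightharpoonup\mathcal E^{1/2}\nabla v$ in $L^2$. Therefore $m_{\mathcal C_n}(g)\to m(g)$, and (5.5) gives $\Delta(g_n)\ge g_n^{2\beta_n}$ when $F=0$.

Introducing a yield limit $F$ leaves $m(0)$ unchanged and increases $m(g)$ by at most $g\|F\|_{L^1}$. Hence, for every nonnegative $F\in L^2(\Gamma_3)$,
$$g_n^{-2\beta}\Delta(g_n)\to\infty\qquad\text{whenever }\theta(\kappa)<\beta<\tfrac12.\tag{5.6}$$
Together with (4.4), this proves iii).

*Step 4. From energies to displacements.* It suffices to prove (5.1) for $\theta(\kappa)<\beta<1/2$. If it fails, then $\|u_g-u_0\|_X\le Cg^\beta$ on $(0,1]$. On $\Gamma_3$ the normal is the constant vector $\nu_0=-e_3$. Define in $\Omega$
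$$z=\min\big\{g,\,((u_g-u_0)\cdot\nu_0)^+\big\}\,\nu_0.$$
Then $z\in X$ and $\|z\|_X\le\|u_g-u_0\|_X$. Moreover, $u_g-z\in K_0$ and $u_g+z\in K_{2g}$. It follows that
$$2\Delta(g)-\Delta(2g)\le J(u_g-z)+J(u_g+z)-2J(u_g)\le a(z,z)+g\|F\|_{L^1}\le Cg^{2\beta}.$$
Choose $n$ with $2^ng\in(1,2]$ and iterate this inequality. Since $2\beta<1$,
$$\Delta(g)\le2^{-n}\Delta(2)+C\sum_{l=0}^{n-1}2^{-l}(2^lg)^{2\beta}\le Cg^{2\beta}.$$
This contradicts (5.6) and proves (5.1). Finally, $u_h\to u_0$ as $h\to0$ by Theorem 5.1, so (1.2) would contradict (5.1). $\square$

Theorems 5.1 and 5.2 show how far the continuity in $g$ proved in [15] can be strengthened. For a body satisfying $(G)$, let $\beta_*(\Lambda)$ be the supremum of the exponents for which (1.2) holds for all partitions, all data and all tensor fields satisfying $(E_\Lambda)$. Then
$$\frac1{1+k_\Omega\sqrt\Lambda}\le\beta_*(\Lambda)\le\frac{2\sqrt\Lambda}{(1+\sqrt\Lambda)^2}.$$
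Thus $\beta_*(\Lambda)$ has exact order $\Lambda^{-1/2}$, and no positive exponent works for all elastic materials. Under $(L_\Lambda)$ the corresponding supremum equals the right-hand side and is attained. We have not determined the exact value of $\beta_*(\Lambda)$ in elasticity, and the examples cover neither plane problems nor homogeneous isotropic materials with $\lambda=0$.

Mechanically, the supports repeatedly split a force into non-parallel parts. The resultant is unchanged, but the sum of the magnitudes grows at each scale. A smooth load on a homogeneous body can in this way produce an infinite total contact force.
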